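# A Short Covering-Free Proof of the Reconstruction Guarantee for 1-bit Phase Dithering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feuillen, Vandendorpe and Jacques bound the error of Projected Back-Projection from phase-dithered 1-bit measurements by a phase-only term plus a discrepancy that vanishes with the number of measurements $m$. Their guarantee concerns a fixed sparse signal, a matrix with the restricted isometry property, and independent uniform dither phases. We give a shorter, self-contained proof under the same assumptions. Each quantization error lies on a quarter circle, which bounds its exponential moments. One Gaussian integral, a classical device, then replaces the whole covering argument. The proof gives the original error bound and failure probability under a weaker condition on $m$. At any fixed confidence level, the discrepancy is $\mathcal O(m^{-1/2})$, with an explicit constant and no factor $\log m$.**

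## I. Introduction

A 1-bit radar receiver stores only the signs of the real and imaginary parts of its samples. In the scheme of [1], [2], each sample is rotated by a random angle before quantization and rotated back afterwards. On average, the receiver then returns the phase of the sample. The main result of [1] transfers this fact to sparse reconstruction. It consists of an error bound [1, Thm. 1] and the probabilistic estimate that makes this bound quantitative [1, Thm. 2]. This paper reproves both.

**Proofs by Covering.** The difficulty is to bound the back-projected quantization error on all small supports at once. The authors of [1] apply Hoeffding's inequality in one direction and extend it to a fine net of sparse vectors. They then bound the remainder with a separate lemma and match the radius of the net to the target accuracy. Additive dithering was analysed by the same method in [3], [4]. The textbook variant, used for sparse regression in [5], fixes the radius, but still needs a covering-number estimate and an approximation step.

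**Proofs by Averaging.** Exponential moments can also be integrated over directions. This is the method of mixtures; see, *e.g.*, de la Peña, Klass and Lai [6]. The work closest to our argument is that of Hsu, Kakade and Zhang [7], who bound sub-Gaussian quadratic forms by a Gaussian average. Their proof continues with a singular value decomposition, an estimate for weighted $\chi^2$ variables and an optimization. Liu, Power and Chen [8] average over a sphere instead, and use an inequality for Bessel functions.

**Contributions.** We show that, in the setting of [1], only the first step of [7] is needed. We apply the restricted isometry bound before averaging, so that the integral is isotropic and is evaluated by completing a square. The quarter-circle geometry of the quantizer supplies the constant of [1] directly. The resulting proof has no net, remainder term, spectral decomposition or parameter to optimize. For a fixed signal and independent uniform dither phases, it gives both theorems of [1] and removes the $\gamma^{-3}$ term from their condition on $m$, where $\gamma$ is the target accuracy.

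The averaging idea is not ours, and our inequality (8) can also be deduced from [7, Rem. 2]. The unbiasedness of the quantizer is due to [2], and the thresholding step is that of [1] and [4, Thm. 2.1]. All three are proved below, and no result of these papers is assumed.

**Structure.** Sec. II fixes the notations and Sec. III describes the quantizer. Sec. IV states the guarantee, and Sec. V compares the proof with earlier ones. The two appendices contain the complete proofs.

## II. Notations

We write $\|\cdot\|$ for the $\ell_2$-norm, $\langle\boldsymbol a,\boldsymbol b\rangle=\sum_j a_jb_j^*$, and $\odot$ for the entrywise product. For $\mathcal T\subset[N]:=\{1,\dots,N\}$, the vector $\boldsymbol v_{\mathcal T}$ equals $\boldsymbol v$ on $\mathcal T$ and zero elsewhere, and $\mathbb C^{\mathcal T}$ is the space of vectors supported in $\mathcal T$. A vector is $s$-sparse if it has at most $s$ non-zero entries, and $1\le s\le N$ throughout. The Phase-Only (PO) map is $\operatorname{sign}_{\mathbb C}(\lambda)=\lambda/|\lambda|$. Both sign functions act entrywise and vanish at $0$.

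A matrix $\boldsymbol\Phi\in\mathbb C^{m\times N}$ has the restricted isometry property RIP$(2s,\delta)$, with $0\le\delta<1$, if
$$(1-\delta)\|\boldsymbol u\|^2\le\tfrac1m\|\boldsymbol\Phi\boldsymbol u\|^2\le(1+\delta)\|\boldsymbol u\|^2$$
for all $2s$-sparse $\boldsymbol u$. The proofs only use the consequence
$$\|\boldsymbol\Phi\boldsymbol u\|^2\le 2m\|\boldsymbol u\|^2\quad\text{for all $2s$-sparse }\boldsymbol u.\tag{1}$$

## III. Multiplicative Phase Dithering

Let $\xi_1,\dots,\xi_m$ be independent and uniform on the unit circle. With $\mathcal Q(\lambda)=\operatorname{sign}(\Re\lambda)+\mathrm i\operatorname{sign}(\Im\lambda)$, the quantizer of [1] is
$$\mathcal Q^\odot(\boldsymbol y)=c_\odot\,\mathcal Q(\boldsymbol y\odot\boldsymbol\xi)\odot\boldsymbol\xi^*,\qquad c_\odot=\tfrac\pi4 .$$
All probabilities refer to $\boldsymbol\xi$. The matrix and the signal are fixed before it is drawn.

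## IV. Reconstruction Guarantee

**Definition** (Projected Back-Projection, PBP). The PBP estimate of $\boldsymbol x$ is
$$\hat{\boldsymbol x}=\mathsf H_s\big(\tfrac1m\boldsymbol\Phi^H\mathcal Q^\odot(\boldsymbol\Phi\boldsymbol x)\big),$$
where $\mathsf H_s$ retains $s$ entries of largest modulus, with ties broken arbitrarily, and sets the others to zero.

**Theorem 1** (PBP error). *Let $\boldsymbol x\in\mathbb C^N$ be $s$-sparse, let $\boldsymbol\Phi$ satisfy the RIP$(2s,\delta)$, and let $0<\eta<1$. With probability exceeding $1-\eta$,*
$$\|\boldsymbol x-\hat{\boldsymbol x}\|\le2\big\|\boldsymbol x-\tfrac1m\big(\boldsymbol\Phi^H\operatorname{sign}_{\mathbb C}(\boldsymbol\Phi\boldsymbol x)\big)_{\mathcal T}\big\|+\epsilon,\tag{2}$$
*where $\mathcal T=\operatorname{supp}\boldsymbol x\cup\operatorname{supp}\hat{\boldsymbol x}$ and*
$$\epsilon=\pi\sqrt{\frac{4s\log(eN/s)+2\log(1/\eta)}{m}} .$$

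*Proof.* See App. A. □

The term $\epsilon$ comes from the following estimate.

**Theorem 2** (Discrepancy between PO and $\mathcal Q^\odot$). *Let $\boldsymbol\Phi$ satisfy the RIP$(2s,\delta)$, and fix $\boldsymbol y\in\mathbb C^m$ and $\gamma>0$. The event*
$$\big\|\big(\boldsymbol\Phi^H(\operatorname{sign}_{\mathbb C}(\boldsymbol y)-\mathcal Q^\odot(\boldsymbol y))\big)_{\mathcal T}\big\|<2m\gamma\quad\text{for all $\mathcal T$ with }|\mathcal T|\le2s\tag{3}$$
*fails with probability less than*
$$\Big(\frac{eN}{s}\Big)^{2s}\exp\Big(-\frac{m\gamma^2}{2c_\odot^2}\Big).\tag{4}$$
*In particular, (3) holds with probability exceeding $1-\exp\big(-\frac{m\gamma^2}{4c_\odot^2}\big)$ provided*
$$m\ge8c_\odot^2\,\gamma^{-2}s\log(eN/s).\tag{5}$$

*Proof.* See App. B. □

**Relation to the original statements.** Theorem 2 of [1] asserts the same bound with the same probability $1-\exp(-m\gamma^2/4c_\odot^2)$, under the condition
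$$m\ge8\gamma^{-2}s\Big(\log\frac{eN}{2s}+2\Big(1+\frac{\pi}{\gamma\sqrt2}\Big)\Big).\tag{6}$$
Since $c_\odot<1$ and $\log2<2$, condition (6) implies (5). The original theorem therefore follows, constants included.

The weaker condition matters for the rate. Because of its $\gamma^{-3}$ term, (6) only allows $\gamma$ to decrease as $m^{-1/3}$. Keeping the logarithm of the covering number in [1, Eq. (19)] would give $\sqrt{\log m/m}$. Theorem 1 above gives the rate $m^{-1/2}$ announced in [1, Thm. 1].

## V. Conclusions & Discussion

The guarantee follows from three short computations: an exponential moment on a quarter circle, a Gaussian integral, and a sum over supports. The table lists what each method needs to pass from a bound in one direction to a bound on the norm over a support.

| Method | Ingredients |
|---|---|
| Fine net [1] | Covering number, union bound over the net, pointwise error lemma, remainder estimate, choice of radius |
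| Net of fixed radius [5] | Covering number, union bound over the net, approximation step |
| Quadratic forms [7] | Gaussian average, singular values, weighted $\chi^2$ estimate, optimization |
| Spherical average [8] | Bessel function inequality, convexity argument, optimization |
| This paper | One isotropic Gaussian integral |

Dropping the pointwise error lemma also avoids a small slip. Lemma 1 of [1] states that $|\mathcal Q^\odot(a)-\operatorname{sign}_{\mathbb C}(a)|\le\pi/4\approx0.785$. By (7) below, the supremum for $a\neq0$ is $(1-\pi/2+\pi^2/8)^{1/2}\approx0.814$. Our proof uses the diameter of the set of errors instead of their modulus.

The scope of the result is that of [1]. It concerns one fixed signal, leaves the PO term in (2) unestimated, and does not cover the structured single-tone dither.

## Appendix A: Proof of Theorem 1

Put $\boldsymbol y=\boldsymbol\Phi\boldsymbol x$ and $\boldsymbol a=\frac1m\boldsymbol\Phi^H\mathcal Q^\odot(\boldsymbol y)$. As $\hat{\boldsymbol x}$ is a closest $s$-sparse vector to $\boldsymbol a$, we have $\|\boldsymbol a-\hat{\boldsymbol x}\|^2\le\|\boldsymbol a-\boldsymbol x\|^2$. Both $\boldsymbol x$ and $\hat{\boldsymbol x}$ vanish outside $\mathcal T$, so subtracting $\|\boldsymbol a_{\mathcal T^c}\|^2$ gives $\|\boldsymbol a_{\mathcal T}-\hat{\boldsymbol x}\|\le\|\boldsymbol a_{\mathcal T}-\boldsymbol x\|$.

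The event (3) covers all supports of size at most $2s$, including the random set $\mathcal T$. On this event, the triangle inequality gives
$$\|\boldsymbol x-\hat{\boldsymbol x}\|\le2\|\boldsymbol x-\boldsymbol a_{\mathcal T}\|\le2\big\|\boldsymbol x-\tfrac1m\big(\boldsymbol\Phi^H\operatorname{sign}_{\mathbb C}(\boldsymbol y)\big)_{\mathcal T}\big\|+4\gamma .$$
For $\gamma=\epsilon/4$, the quantity (4) equals $\eta$, and Theorem 2 concludes the proof. □

## Appendix B: Proof of Theorem 2

We use Hoeffding's lemma [9]: *if a centred real random variable $X$ takes its values in an interval of length $\ell$, then $\mathbb Ee^X\le e^{\ell^2/8}$.* Indeed, $f(t)=\log\mathbb Ee^{tX}$ satisfies $f(0)=f'(0)=0$, and $f''(t)\le\ell^2/4$ because $f''(t)$ is the variance of a distribution on that interval.

*Proof.* Write $c=c_\odot$, and define
$$\boldsymbol z=\mathcal Q^\odot(\boldsymbol y)-\operatorname{sign}_{\mathbb C}(\boldsymbol y),\qquad\boldsymbol v=\frac{\boldsymbol\Phi^H\boldsymbol z}{2c\sqrt m}.$$

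**The quarter circle.** If $y_j=0$, then $z_j=0$. Otherwise $y_j\xi_j$ has a uniform phase, and $\mathcal Q$ almost surely sends it to the point of modulus $\sqrt2$ on the bisector of its quadrant. This changes its phase by an angle $\theta_j$ that is uniform on $[-\frac\pi4,\frac\pi4]$. Hence
$$z_j=\big(\sqrt2\,c\,e^{\mathrm i\theta_j}-1\big)\operatorname{sign}_{\mathbb C}(y_j).\tag{7}$$
Since $\mathbb Ee^{\mathrm i\theta_j}=\sin(\frac\pi4)/\frac\pi4=1/(\sqrt2c)$, the variable $z_j$ is centred. It lies on a quarter circle of radius $\sqrt2c$, so any two of its values are at most $2c$ apart.

For $w_j\in\mathbb C$, the variable $2\Re(z_jw_j^*)$ thus lies in an interval of length $4c|w_j|$. The $z_j$ are independent, so Hoeffding's lemma gives $\mathbb Ee^{2\Re\langle\boldsymbol z,\boldsymbol w\rangle}\le e^{2c^2\|\boldsymbol w\|^2}$ for every $\boldsymbol w\in\mathbb C^m$. Taking $\boldsymbol w=\boldsymbol\Phi\boldsymbol u/(2c\sqrt m)$ and using (1), we obtain
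$$\mathbb E\,e^{2\Re\langle\boldsymbol v,\boldsymbol u\rangle}\le e^{\|\boldsymbol u\|^2}\quad\text{for all $2s$-sparse }\boldsymbol u.$$

**The integral.** Fix $\mathcal T$ with $k=|\mathcal T|\le2s$, and recall that $\int_{\mathbb C^{\mathcal T}}e^{-\alpha\|\boldsymbol u\|^2}\mathrm d\boldsymbol u=(\pi/\alpha)^k$ for $\alpha>0$. For $\boldsymbol u\in\mathbb C^{\mathcal T}$,
$$2\Re\langle\boldsymbol v,\boldsymbol u\rangle-2\|\boldsymbol u\|^2=\tfrac12\|\boldsymbol v_{\mathcal T}\|^2-2\|\boldsymbol u-\tfrac12\boldsymbol v_{\mathcal T}\|^2 .$$
Exponentiate this identity, integrate over $\boldsymbol u$, and take expectations. By Tonelli's theorem and the previous step,
$$\mathbb E\,e^{\|\boldsymbol v_{\mathcal T}\|^2/2}=\Big(\frac2\pi\Big)^k\int_{\mathbb C^{\mathcal T}}\mathbb E\,e^{2\Re\langle\boldsymbol v,\boldsymbol u\rangle-2\|\boldsymbol u\|^2}\,\mathrm d\boldsymbol u\le\Big(\frac2\pi\Big)^k\int_{\mathbb C^{\mathcal T}}e^{-\|\boldsymbol u\|^2}\,\mathrm d\boldsymbol u=2^k.\tag{8}$$

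**The sum.** If (3) fails, then $\frac12\|\boldsymbol v_{\mathcal T}\|^2\ge m\gamma^2/(2c^2)$ for some $\mathcal T$ with $|\mathcal T|\le2s$. By Markov's inequality and (8), this has probability at most $e^{-m\gamma^2/(2c^2)}\sum_{|\mathcal T|\le2s}2^{|\mathcal T|}$. Since $s\le N$,
$$\sum_{|\mathcal T|\le2s}2^{|\mathcal T|}\le\Big(\frac Ns\Big)^{2s}\sum_{\mathcal T\subset[N]}\Big(\frac{2s}N\Big)^{|\mathcal T|}=\Big(\frac Ns\Big)^{2s}\Big(1+\frac{2s}N\Big)^N<\Big(\frac{eN}s\Big)^{2s}.$$
This proves (4). Finally, (5) says exactly that $(eN/s)^{2s}\le e^{m\gamma^2/(4c^2)}$, which gives the last assertion. □
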